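# "Guess Who?" with a Fixed List of Questions is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In "Guess Who?" two players race to identify independent random secrets by asking "Yes"/"No" questions. Nica solved this stochastic game in closed form when the secrets are uniform and every question is allowed. We show that dropping either assumption makes the game computationally hard. If the questions come from a given list, deciding whether the value reaches a given threshold is PSPACE-complete, even for uniform secrets. If the secrets may also be biased, estimating the value to within $1/20$ is PSPACE-hard, while an NP oracle suffices to estimate it to within $1/4$. If every question is allowed and one secret is biased, with weights written in binary, exact optimal play is NP-hard.

## 1 Introduction

In "Guess Who?" each of two players looks for a secret character in a pool of candidates. The players alternately ask a "Yes"/"No" question and discard the candidates that the answer rules out. Whoever is first left with one candidate wins. Nica [10] treated this as a stochastic game in which both players act on the public record of questions and answers. He found its value and an optimal strategy under two assumptions:

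- Each secret is uniformly distributed.
- Every subset of the pool is available as a question.

His strategy is short: the leader halves his pool, and the trailing player makes the least risky bid that would put him ahead.

The game is often played with a limited list of questions, about hats, glasses and so on, and some characters may be more likely than others. This article asks whether a comparable solution exists in these cases. A *board* is a set of candidates with positive integer weights and a list of allowed questions. We write $p^\star$ for the probability that Player 1 wins under optimal play.

**Theorem 1.1** (Listed questions, uniform secrets). *Given two boards with equal weights and a rational number $t$, deciding whether $p^\star\ge t$ is PSPACE-complete. This holds even if every question of the form "Is it this candidate?" is allowed. Computing $p^\star$ remains PSPACE-hard, under Turing reductions, when the two boards are identical.*

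**Theorem 1.2** (Listed questions, biased secrets). *Fix $0<\epsilon<1/18$. For weighted boards it is PSPACE-hard to distinguish*
$$p^\star\le \tfrac13+\epsilon\qquad\text{from}\qquad p^\star\ge\tfrac49-\epsilon .$$
*This holds even if three candidates on each board carry all but a fraction $\epsilon$ of its weight.*

**Theorem 1.3** (All questions, one biased secret). *Suppose every question is allowed, Player 2 searches for a uniform secret, and Player 1's weights are given in binary. Then deciding whether $p^\star\ge t$ is NP-hard, and so is finding an optimal first question.*

The proofs are in Sections 4, 5 and 6. The first goes through an auxiliary game, introduced in Section 3. The last uses Nica's exact formula.

### 1.1 Racing is Harder than Searching

For one player, minimizing the expected number of questions is well understood. With all questions allowed it is solved by Huffman's algorithm [5]. With a list it is NP-complete, by Hyafil and Rivest [6]. The race raises the first problem to NP-hardness and the second to PSPACE-completeness. On the boards built for Theorem 1.1 the one player problem is even easy (Remark 4.5).

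Two familiar sources of PSPACE-hardness are absent here. Unlike in the formula games of Schaefer [14], the players do not work on a shared object: neither can alter the other's pool or options. Unlike in Papadimitriou's games against nature [12], chance has only polynomially many outcomes, one for each pair of secrets. The players interact only by watching each other.

We know of no earlier hardness result for the race. O'Neill [11] and Cushing et al. [4] study other rule sets with unrestricted questions. Cauwet and Teytaud [1] and van de Meent et al. [9] search for strategies numerically, the latter with a list of features. The competitive coding problems of Immorlica et al. [7] and Congero and Zeger [3] concern a single common secret, with both search trees fixed in advance.

### 1.2 Short Strategies and Approximation

A one player strategy is a tree with one leaf per candidate, so it has a short description even when it is hard to find. The race is different.

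**Corollary 1.4.** *Unless $\mathrm{PSPACE}=\Sigma_2^p$, uniform boards with listed questions do not always admit optimal strategies for both players that are computed by polynomial size circuits. For weighted boards the same holds for strategies that guarantee the value to within $1/20$.*

Proposition 2.4 limits how far the theorems can be strengthened. An NP oracle estimates $p^\star$ to within $1/4$. With all questions allowed, any fixed accuracy is attainable in quasi-polynomial time. We leave open whether Theorem 1.1 holds with a constant gap, and whether the problem in Theorem 1.3 is PSPACE-complete.

## 2 The Model

**Definition 2.1.** A *board* consists of at least two candidates, positive integer weights $w$, and a list of subsets called *questions*. Any two candidates must be separated by some question.

Each player has a board and starts with all of its candidates as his *pool*. The two secrets are drawn independently, with probabilities proportional to the weights. Player 1 moves first. A player with pool $A$ asks a question $Q$ with $\emptyset\ne A\cap Q\ne A$. His pool becomes whichever of $A\cap Q$ and $A\setminus Q$ contains the secret he is seeking. The first player whose pool is a singleton wins.

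Strategies depend only on the public questions and answers. The game is therefore a finite simple stochastic game in the sense of Condon [2], and it has optimal pure strategies.

**Proposition 2.2.** *The value $p^\star$ can be computed in polynomial space, whether the questions are listed or all are allowed.*

*Proof.* Suppose the player to move has pool $A$ and his opponent has pool $B$. Let $N(A,B)$ be his winning probability multiplied by $w(A)w(B)$. Then
$$N(A,B)=\max_Q\big\{w(A)w(B)-N(B,A\cap Q)-N(B,A\setminus Q)\big\},\tag{2.1}$$
where $N(B,A')=0$ if $|A'|=1$. These are integers of polynomial length. The depth of the recursion is at most the total number of candidates. ∎

It is convenient to let play continue until both players have finished. Given pure strategies and secrets $a,b$, let $T_i(a,b)$ be the number of questions Player $i$ uses. Player 1 wins exactly when $T_1\le T_2$.

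**Remark 2.3.** A *search tree* is a one player strategy, drawn as a binary tree with one leaf per candidate. If both strategies and $b$ are fixed, the history is determined by the answers Player 1 receives. Hence $a\mapsto T_1(a,b)$ is the depth function of a search tree, which we call his *tree against $b$*. The same applies to Player 2.

**Proposition 2.4.** *(a) With an NP oracle, $p^\star$ can be estimated to within $1/4$ in polynomial time.*

*(b) If all questions are allowed and each board has at most $n$ candidates, $p^\star$ can be estimated to within $\epsilon$ in time $n^{O(\epsilon^{-1}\log(n/\epsilon))}$ times a polynomial in the input length.*

*Proof.* (a) Let $F_i(t)$ be the largest probability of finishing within $t$ questions on board $i$. A search tree is a short certificate, so an NP oracle computes $F_i(t)$. Take the least $t$ with $F_1(t)\ge\frac12$, and put $g=F_2(t-1)$.

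If Player 1 follows a tree attaining $F_1(t)$, then by Remark 2.3 he wins with probability at least $(1-g)/2$. If Player 2 follows a tree attaining $g$, he wins with probability at least $g(1-F_1(t-1))\ge g/2$. So $p^\star$ lies in a known interval of length $\frac12$.

(b) Round each probability up to a number $\frac{\epsilon}{4n}(1+\frac\epsilon4)^k$ with $k\ge0$, and renormalize. Each law moves by at most $\epsilon/2$ in total variation, so $p^\star$ moves by at most $\epsilon$. There are now $O(\epsilon^{-1}\log(n/\epsilon))$ distinct weights. Evaluate (2.1), recording only how many candidates of each weight remain. ∎

For the PSPACE lower bounds we reduce from the truth of
$$\Phi=\forall z_1\,\exists z_2\cdots\forall z_{v-1}\,\exists z_v\ \varphi,$$
with $\varphi$ in conjunctive normal form. This problem is PSPACE-complete [15]. We may assume that $\varphi$ has at least two clauses and is satisfiable. To arrange this, repeat a clause and add one new universal variable to every clause.

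## 3 "Scheduled Guess Who?"

We first encode $\Phi$ in a game where the order of the questions is constrained by the rules. Section 4 replaces these constraints by incentives.

**Definition 3.1.** A *timetable* consists of $S$ *tokens* and lists $L_1,\dots,L_S$ of tokens. A *schedule* is an ordering of all the tokens whose $s$-th term lies in $L_s$. We require that a schedule exists. Each token $a$ carries a vector $\xi(a)\in\mathbb Z^k$.

In "Scheduled Guess Who?" each player seeks a uniformly random token of his own timetable. In each round Player 1 and then Player 2 probes one token. A player's probes must always form the beginning of a schedule. The results are public. A player who has found his token stops, and the other continues. If Player $i$ finds his token in round $s_i(a,b)$, the *score* is
$$\sum_{a,b}\langle\xi(a),\xi(b)\rangle\,\big(s_2(a,b)-s_1(a,b)\big).\tag{3.1}$$
Player 1 maximizes the score and Player 2 minimizes it.

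The score is a multiple of an expectation, so the game has an integer value. We write it as $\operatorname{val}(\cdot,\cdot)$, with Player 1's timetable first. As in Remark 2.3, a player has one schedule against each secret of his opponent.

**Definition 3.2.** We build two timetables from $\Phi$. A *blank* round has a list consisting of one new token.

The Refuter's timetable, $\mathsf{Ref}$, has a token $[C]$ for each clause $C$. It also has tokens $[z_i],[\neg z_i]$ for each odd $i$, which we regard as unit clauses. The sets $\{[z_i],[\neg z_i]\}$ and then the sets $\{[C]\}$ are called *challenges* and are numbered $1,\dots,m$. The rounds are, in order:

- rounds $i=1,\dots,v$, with list $\{[z_i],[\neg z_i]\}$ for odd $i$, and blank for even $i$;
- round $v+1$, whose list is the union of all challenges;
- $2v$ blank rounds;
- $m-1$ rounds, the $j$-th having as its list the union of challenges $j$ and $j+1$;
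- one round whose list is a new token $\omega$.

The Prover's timetable, $\mathsf{Pro}$, has tokens $p_\ell,q_\ell,r_\ell$ for each literal $\ell$. The rounds are, in order:

- rounds $i=1,\dots,v$, with list $\{q_{z_i},q_{\neg z_i}\}$;
- one blank round;
- an *early* round $\{p_\ell,r_\ell\}$ for each of the $2v$ literals;
- a *late* round $\{p_\ell,q_\ell\}$ for each literal, in the same order;
- a round $\{q_{z_i},q_{\neg z_i},r_{z_i},r_{\neg z_i}\}$ for each $i$;
- one round whose list is a new token $\rho$.

The coordinates of $\xi$ are indexed by the challenge tokens and $\omega$. These tokens carry the corresponding unit vectors. The vector $\xi(p_\ell)$ has entry $1$ at each challenge token containing $\ell$, entry $-m$ at $\omega$, and $0$ elsewhere. We set $\xi(\rho)=-\sum_\ell\xi(p_\ell)$. All other vectors are zero.

The schedules are easy to describe. The Refuter freely probes one token of each pair, and then any remaining challenge token in round $v+1$. The rest of his schedule is forced.

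The Prover also chooses freely in his first $v$ rounds. Call $\ell$ *true* if $q_\ell$ survives them. He may probe $p_\ell$ early exactly when $\ell$ is true, because the late round then needs $q_\ell$. He has no other choices.

**Proposition 3.3.** *There is an integer $c$, computable in polynomial time, such that:*

*(a) $\operatorname{val}(\mathsf{Ref},\mathsf{Pro})=c-v^2$ if $\Phi$ is false, and is smaller if $\Phi$ is true;*

*(b) $\operatorname{val}(\mathsf{Pro},\mathsf{Ref})=2v-c$;*

*(c) $\operatorname{val}(\mathsf{Pro},\mathsf{Pro})=0$;*

*(d) $\operatorname{val}(\mathsf{Ref},\mathsf{Ref})$ depends only on $v$ and $m$.*

*Proof.* First let a Refuter play a Prover, in either order. The only Prover secrets that contribute to the score are the $p_\ell$ and $\rho$. None of these is found by round $v+1$, so the Refuter has the same schedule against all of them. Their vectors sum to zero, so his own finishing rounds cancel from (3.1).

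The score in the Refuter's favor is therefore $c-2vG$. Here $c$ is the score when every $p_\ell$ is late, and
$$G=\sum_{a}\sum_\ell \langle\xi(a),\xi(p_\ell)\rangle\,\mathbf 1\{p_\ell\text{ is early in the schedule against }a\}.$$

Consider the Refuter's secrets $a$ with $\xi(a)\ne0$ that are not found by round $v+1$. They include $\omega$, and none is found before the early rounds end. The Prover thus makes the same choices against all of them. At most $m$ challenge tokens contain any literal, so these secrets together contribute at most $0$ to $G$. The Prover attains $0$ by always choosing late against them.

Against a challenge token that is found by round $v+1$, his best contribution is the number of its true literals.

(a) The Refuter moves first. If he finds a unit token in round $i\le v$, the Prover can still make its literal true. These $v/2$ secrets contribute $v/2$ in total.

It remains to consider the line on which all probes miss for $v$ rounds. Regard the surviving unit tokens as the Refuter's values for the universal variables. If $\Phi$ is true, the Prover copies these values and follows a winning strategy for $\Phi$. Every token available in round $v+1$ then has a true literal, so $G\ge v/2+1$.

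If $\Phi$ is false, the Refuter follows a refuting strategy. Either the Prover copies a value wrongly, or a clause ends up false. In both cases the Refuter can probe a token with no true literal, so $G=v/2$.

(b) Now the Prover fixes each $z_i$ before the Refuter's probe in round $i$. He obtains $G\ge1$ by using a satisfying assignment: either a true unit token is probed in the first $v$ rounds, or every remaining challenge token has a true literal.

The Refuter obtains $G\le1$ as follows. He probes the true token for $z_1$, the false token of every other pair, and then the false token for $z_1$.

(c) Suppose one player always chooses late. His contributing secrets are found only after his opponent's last choice, and in rounds that do not depend on the opponent. The vectors on each side sum to zero, so both parts of (3.1) vanish. Either player can therefore guarantee $0$.

(d) The lists and vectors of $\mathsf{Ref}$ depend only on $v$ and $m$. ∎

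## 4 Proof of Theorem 1.1

Call a search tree *efficient* if it minimizes the weighted sum of the depths. Call a question efficient for a pool if it begins an efficient tree for that pool. A tree is efficient exactly when all its questions are.

To *blow up* a board, replace each candidate $c$ by a *class* of $K_c\ge2$ clones of weight one. Keep the old questions, and add every singleton question. A tree on the blow-up is *regular* if it asks singletons only after the pool has become one class. Its *top* is then a tree on the old board. If $c$ has depth $d_c$ in the top, its clones have depths $d_c+u_j$, where
$$u_j=\min(j,K_c-1),\qquad 1\le j\le K_c .$$
A tree is *good* if it is regular and its top is efficient.

**Lemma 4.1.** *Let a board with $n$ candidates have least weighted depth sum $O$. Let $R>O$ be an integer, and blow up with all $K_c\ge R+2$. For every tree on the blow-up there are integers $0\le d_c\le R$ such that:*

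*(a) the $j$-th smallest depth in class $c$ is at least $u_j+d_c\mathbf 1\{j>R\}$;*

*(b) $\sum_c w_cd_c\ge O$, with equality only if the tree is good.*

*In particular, if $K_c=Ww_c$ with $W>nR^2$, the efficient trees on the blow-up are exactly the good ones.*

*Proof.* Only singletons from class $c$ separate its clones, and each removes one clone. Follow the path of this class on which all those singletons are answered "No". It has more than $R$ questions. Let $d_c$ count the questions among the first $R$ that are not singletons from class $c$. This gives (a).

If two classes are still together after $R$ questions, each of these questions counts for at least one of them. Then $\sum w_cd_c\ge R>O$.

Otherwise, deleting the singleton questions leaves a tree on the old board in which $c$ has depth at most $d_c$. If a singleton was asked while two classes were together, this inequality is strict for some $c$. This gives (b).

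For the last claim, subtract $\sum_c\sum_ju_j$ from the depth sum. A good tree leaves $WO$. Any other tree leaves at least $W(O+1)-nR^2$. ∎

The next lemma shows that a race on two large blow-ups forces both players to search efficiently. Small differences in the class sizes then determine which efficient questions they prefer.

Take two unweighted boards, and give every candidate a *tag* $t(c)\in\{0,\dots,\tau\}$, where $\tau\ge1$. In the *tagged game* the players may ask only efficient questions, and both play to the end. Player 1 maximizes, and Player 2 minimizes,
$$\Lambda=\sum_{\alpha,\beta}\min\{t(\alpha),t(\beta)\}\,\big(T_2(\alpha,\beta)-T_1(\alpha,\beta)\big).$$
Let $\Lambda^\star$ be the value of this game.

**Lemma 4.2.** *Let the tagged boards have $n_1,n_2\le n$ candidates and least depth sums $O_1,O_2$. Put*
$$J=10n^4,\qquad K=10n^3\tau J,\qquad K_c=K+Jt(c).$$
*Let $N$ be the number of pairs of secrets won by Player 1 under optimal play of ordinary "Guess Who?" on the blow-ups. Then*
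$$|N-N_0-J\Lambda^\star|\le 3n^4,\qquad N_0=\sum_{\alpha,\beta}N_{\alpha\beta}+K(n_1O_2-n_2O_1).$$
*Here $N_{\alpha\beta}$ counts the pairs of clones, one of $\alpha$ and one of $\beta$, whose numbers $u,u'$ satisfy $u\le u'$.*

*Proof.* Fix two classes. The number of pairs with $u-u'=d$ differs from $\min(K_\alpha,K_\beta)$ by at most $|d|+3$. Hence, for $|d|\le n$,
$$\big|\#\{u\le u'+d\}-N_{\alpha\beta}-d\min(K_\alpha,K_\beta)\big|\le3n^2.\tag{4.1}$$

We prove the upper bound on $N$. Player 2 asks efficient old questions until his pool is one class, and then names its clones in a fixed order. As long as Player 1 has also played regularly and efficiently, Player 2 chooses his old questions by an optimal strategy for the tagged game. For this purpose he regards Player 1 as finished once Player 1's pool is one class.

Fix any strategy for Player 1. Let $\mathcal T_\beta$ be his tree against the last clone of $\beta$, and let $T(a,\beta)$ be the depth of $a$ in it. Let $D(a,\beta)$ be the number of questions Player 2 takes to isolate the class $\beta$ in that play.

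The play against any other clone of $\beta$ agrees with this one until Player 2 finishes. So $a$ beats the clone with number $u'$ exactly when
$$T(a,\beta)\le D(a,\beta)+u'.\tag{4.2}$$
Also $\sum_\beta D(a,\beta)=O_2$ for every $a$, since Player 2's questions are efficient.

*Case I: every $\mathcal T_\beta$ is good.* The tops of these trees form a strategy in the tagged game, so $\Lambda\le\Lambda^\star$. Sum (4.1) over all pairs of classes, with $d=T_2-T_1$ and
$$\min(K_\alpha,K_\beta)=K+J\min\{t(\alpha),t(\beta)\}.$$
Efficiency gives $\sum(T_2-T_1)=n_1O_2-n_2O_1$. So Player 1 wins at most $N_0+J\Lambda^\star+3n^4$ pairs.

*Case II: some $\mathcal T_\beta$ is not good.* Apply Lemma 4.1 to each $\mathcal T_\beta$, with $R=n^2$. The resulting integers satisfy $\sum_{\alpha,\beta}d^\beta_\alpha\ge n_2O_1+1$.

By (4.2), $a$ beats at most $(K_\beta-T(a,\beta))_++1+D(a,\beta)$ clones of $\beta$. Using Lemma 4.1(a), and retaining the delay only for $R<j\le K-R$, we get
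$$\sum_{a\in\alpha}\big[(K_\beta-T(a,\beta))_++1\big]\le N_{\alpha\beta}+2\tau J-d^\beta_\alpha(K-2R).$$
The term $2\tau J$ covers the clones of $\alpha$ with $u\ge K_\beta$. Thus the number of pairs won by Player 1 is at most
$$\sum N_{\alpha\beta}+2n^2\tau J+n_1(K+\tau J)O_2-(n_2O_1+1)(K-2R)\le N_0-K+3n^3\tau J.$$
This is less than $N_0+J\Lambda^\star$, since $|\Lambda^\star|\le n^3\tau$.

For the lower bound, exchange the players. Inequality (4.2) becomes strict. This removes the term $+1$ in Case II and replaces $N_{\alpha\beta}$ by $K_\alpha K_\beta-N_{\alpha\beta}$. The other estimates are unchanged. ∎

**Lemma 4.3.** *From timetables $\mathsf T_1,\mathsf T_2$, with vectors written in unary, one can construct in polynomial time tagged boards $B_1,B_2$ and integers $c_{ij}$ with the following properties.*

*(a) The tagged game with Player 1 on $B_i$ and Player 2 on $B_j$ has value $c_{ij}+6\operatorname{val}(\mathsf T_i,\mathsf T_j)$.*

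*(b) Let $B_{12}$ be the disjoint union of the boards, with the extra question "Is it in $B_1$?". This is the only efficient first question on $B_{12}$.*

*(c) The least depth sums of $B_1$, $B_2$ and $B_{12}$ are computable in polynomial time.*

*Proof. Step 1: forcing a schedule.* Let $\bar S$ be the larger number of rounds. For a timetable with $S$ rounds, make a weighted board with:

- the tokens, each of weight $1$;
- guards $g_1,\dots,g_S$, where $g_s$ has weight $S+1-s$;
- an anchor of weight $2(\bar S+2)^3$.

The questions are $\{g_s,a\}$ for $a\in L_s$, and $\{a\}$ for each token $a$.

The anchor's path needs a different question for each guard. It has exactly $S$ questions only if these also remove all $S$ tokens, one each. Such a path exists because a schedule does. The anchor's weight exceeds the entire remaining cost of such a tree, so every efficient tree has this form.

Each "Yes" branch is then a pair, which one more question resolves. The guards have strictly decreasing weights, so they must be removed in order. Efficient trees therefore correspond to schedules, and the token in round $s$ has depth $s+1$.

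On the union of the two boards, each anchor also needs the extra question. The same weight comparison shows that neither anchor's path contains an unnecessary question. The root lies on both paths, so it is the extra question.

Now blow up with $K_c=Ww_c$, where $W$ is polynomially bounded and large enough both for Lemma 4.1 and for Step 2. Call the clones *blocks*. They are the candidates of $B_1$ and $B_2$. Lemma 4.1 gives (b) and (c).

*Step 2: the tags.* Let the vectors lie in $[-H,H]^k$. Put $\tau=3k$ and $\Gamma=3H+\bar S$. Form $\eta(a)\in\mathbb Z^\tau$ by replacing each entry $x$ of $\xi(a)$ with the triple $(x,-2x,x)$.

Tag the blocks of token $a$ so that, for $1\le i\le\tau$, exactly
$$A_i(a)=\Gamma(\tau+1-i)+\eta_i(a)$$
of them have tag at least $i$. This is possible because $A_i(a)$ is nonincreasing in $i$ and we may take $W\ge A_1(a)$. Blocks of guards and anchors get tag $0$.

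The triple $(1,-2,1)$ is orthogonal to every arithmetic progression. Hence all tokens have the same sum of tags, and
$$\sum_{\alpha\in a,\ \beta\in b}\min\{t(\alpha),t(\beta)\}=\sum_iA_i(a)A_i(b)=M+6\langle\xi(a),\xi(b)\rangle\tag{4.3}$$
for a constant $M$. Every token also has at least $\bar S$ blocks of tag $\tau$.

*Step 3: the value.* Only pairs of token blocks contribute to $\Lambda$. Let Player 2 follow an optimal strategy of the scheduled game, treating "Yes" to $\{g_s,a\}$ as the discovery of $a$. Once he has isolated a token, he names its blocks in decreasing order of tag.

Fix any efficient strategy for Player 1. Against each block $\beta$ he has a schedule $s^\beta$, and an order of the blocks within each token. Since $\min\{t,t(\beta)\}$ is nondecreasing in $t$, replacing these orders by decreasing order of tag cannot lower the sum $\Lambda$. The positions of blocks within tokens then contribute a computable constant.

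All blocks $\beta$ of a token $b$, except possibly the first $\bar S$, give the same schedule $s^b$. This is because Player 1 cannot tell them apart before his schedule ends. The schedules $s^b$ form a strategy in the scheduled game.

The exceptional blocks have tag $\tau$. Against such a block every token of Player 1 has the same total coefficient, so all schedules contribute equally. We may therefore replace $s^\beta$ by $s^b$ for these blocks as well.

By (4.3), $\Lambda$ is at most a constant plus
$$\sum_{a,b}\big(M+6\langle\xi(a),\xi(b)\rangle\big)(s_2-s_1).$$
The part involving $M$ is constant, because schedules are permutations. This proves the upper bound in (a). Exchanging the players proves the lower bound with the same constant. ∎

**Theorem 4.4** (Restatement of Theorem 1.1). *For uniform boards with listed questions, including all singletons, deciding $p^\star\ge t$ is PSPACE-complete. Computing $p^\star$ is PSPACE-hard under Turing reductions even for identical boards.*

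*Proof.* Membership is Proposition 2.2. Apply Lemma 4.3 to $\mathsf{Ref}$ and $\mathsf{Pro}$, and then apply Lemma 4.2. The resulting boards are uniform, have polynomial size, and contain all singleton questions. Since $3n^4<J/2$, Proposition 3.3(a) shows that $\Phi$ is false exactly when
$$N\ge N_0+J\big(c_{12}+6(c-v^2)\big)-J/2 .$$
Dividing by the number of pairs gives the threshold $t$. PSPACE is closed under complement, so the first claim follows.

For identical boards, give both players the blow-up of $B_{12}$. By Lemma 4.2, $p^\star$ determines the integer $\Lambda^\star$. By Lemma 4.3(b), $\Lambda^\star$ is the sum of the values of the four tagged games. So we learn the sum of the four values in Proposition 3.3.

The values in (b) and (c) of that proposition are known. To find the value in (d), repeat the construction for the formula with the same prefix and number of clauses in which every clause is $(z_1)$. This formula is false and its matrix is satisfiable, so its other three values are known. Subtraction now gives the value in (a) for $\Phi$. ∎

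**Remark 4.5.** On the final boards, Lemma 4.1(a) and the size of $K$ show that a tree minimizing the expected number of questions is good. All tokens have the same sum of tags. So any schedule, followed by naming blocks in decreasing order of tag and then naming clones, is optimal for a player who is not racing.

## 5 Proof of Theorem 1.2

A constant gap does not allow us to enforce an order of play by small incentives. We use a formula game in which the order is free. Schaefer [14], and later Rahman and Watson [13], proved such games PSPACE-complete. We include a proof for the variant we need.

Write $\Phi=\forall y_1\exists x_1\cdots\forall y_k\exists x_k\,\varphi$. Each player has $k$ *variable slots*. Starting with Player 1, they alternately fill any one of their own empty slots.

Player 1's *entry* in slot $i$ is a bit $y_i$. Player 2's entry is a triple $(\hat y_i,x_i,f_i)$. It consists of two bits and a forecast $f_i\in\{0,1,*\}$ of $y_{i+1}$, with $f_k=*$. There are three kinds of *tests*.

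| Test | Armed by Player 1 | Met by an entry of Player 2 |
|---|---|---|
| clause $C$ | always | if $\hat y_i$ or $x_i$ satisfies $C$, or $f_i\ne*$ |
| copy $(i,\beta)$ | by $y_i=\beta$ | if $\hat y_i=\beta$ |
| forecast $(i,\beta)$, $i\ge2$ | by $y_i=\beta$ | if $f_{i-1}\in\{\beta,*\}$ |

Player 2 wins if every armed test is met.

**Lemma 5.1.** *Player 2 wins this game exactly when $\Phi$ is true.*

*Proof.* Suppose $\Phi$ is true. Player 2 always replies in the same slot and copies $y_i$. He forecasts $y_{i+1}$ exactly when it has already been played. If Player 1 fills his slots in order, Player 2 follows a winning strategy for $\Phi$. Otherwise he makes a correct forecast, which meets every clause test.

Suppose $\Phi$ is false. Player 1 fills his slots in order, following a refuting strategy. If Player 2 ever copies or forecasts a bit that is still unplayed, Player 1 later plays the opposite bit. If this never happens, Player 2 also plays in order and makes no forecast. He then miscopies a bit or leaves a clause false. ∎

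Number the tests $1,\dots,m$. Give each player $m+1$ *delay slots*, numbered $0,\dots,m$, with entries $(c,\beta)$, where $c$ is a test and $\beta$ is a bit. Give him also one *label slot*, with entries $(c,j)$ for $j\in\{1,2,3\}$. Entries of different slots are regarded as distinct. There are $\sigma=k+m+2$ slots in all.

A *plan* with test $c$ and label $j$ is a choice of one entry per slot such that:

- the label entry is $(c,j)$;
- the variable entries arm $c$ (for Player 1) or meet $c$ (for Player 2);
- delay slot $s$ holds $(c,1)$ if $j=2$ and $s>c$, or if $j=3$ and $s>m+1-c$, and holds $(c,0)$ otherwise.

Thus, for a given test $c$, labels $1$ and $2$ share $\ell_2(c)=c+1$ delay entries. Labels $1$ and $3$ share $\ell_3(c)=m+2-c$.

Each requirement has the form "if the label entry is $\lambda$, then an entry from the set $X$ is chosen". For a choice of one entry per slot, this says that the choice intersects
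$$X\cup\{\text{label entries other than }\lambda\}.$$
Let $\mathcal D$ be the family of these sets, together with two copies of the set of entries of each slot.

**The boards.** Each board has three *suspects* $h_1,h_2,h_3$. All other candidates are *decoys*. For each $j$ there is a group $F_j$ containing a decoy $(j,X)$ for every $X\in\mathcal D$, and also $\pi_j$ *padding* decoys. We take $\pi_j=3j+1$ for Player 1 and $\pi_j=3j$ for Player 2. There are three further decoys $e_1,e_2,e_3$. The questions are:

- for each entry, the set of all $(j,X)$ with $X$ containing that entry, together with $e_i$ if it is a label entry with label $i$;
- $H_j=\{h_j,e_1,e_2,e_3\}\cup F_j$;
- $C_j$, consisting of the first padding decoy of $F_j$ and the two $e_i$ with $i\ne j$;
- the singleton of each decoy.

Decoys have weight $1$. The suspects have equal weights, large enough that the decoys on each board have probability at most $\epsilon/2$.

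Call $H_j$, $C_j$ and the padding singletons of $F_j$ *private to $j$*. Label $j$ is *alive* for a player if all his questions so far lie in one plan with label $j$ or are private to $j$. Otherwise it is *dead*.

**Lemma 5.2.** *(a) Identifying $h_j$ takes at least $\sigma+1+\pi_j$ questions. If it takes exactly this many, label $j$ stays alive throughout.*

*(b) A player who begins by asking the entries of a plan with label $j$ can identify $h_j$ within $\sigma+1+\pi_j$ questions, and each other $h_i$ within $\sigma+2+\pi_i$.*

*Proof.* (a) The other suspects can be excluded only by questions $H_i$. The two decoys of $F_j$ belonging to a slot need an entry of that slot, or two singletons. Each padding decoy of $F_j$ needs its own question. These requirements involve disjoint sets of questions, which gives the bound.

If equality holds, the only $H$ question is $H_j$, and exactly one entry per slot is asked. All the decoys $(j,X)$, and also $e_j$, must be excluded by these entries. So the entries form a plan with label $j$.

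(b) The entries exclude $e_j$ and all decoys $(i,X)$. Next ask $H_j$. After "Yes", ask $C_j$ and the remaining padding singletons. After "No", all the $e_i$ are gone, and one more $H$ question followed by the padding singletons suffices. ∎

*Proof of Theorem 1.2.* Consider the nine plays in which both secrets are suspects. They coincide until an $H$ question is answered.

By Lemma 5.2, a player who completes a plan wins the three plays in which the suspect he seeks has the smaller index. In the play $(h_j,h_j)$, Player 1's extra padding decoy offsets his first move. So if Player 2 completes a plan, he wins that play whenever his label is $j$ or label $j$ is dead for Player 1. Player 1 wins that play if he completes a plan with label $j$ and this label is dead for Player 2.

*Case I: $\Phi$ is true.* While Player 1's questions lie in some plan, Player 2 replies to variable entries by the strategy of Lemma 5.1. He copies delay and label entries.

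Consider the first question after which Player 1's questions lie in no plan. At most one label is then alive for him, because that question must be private to any such label. Player 2 selects a plan of Player 1 containing the earlier questions, with the surviving label if there is one. He continues as though Player 1 were completing this plan.

Its test is armed, so Player 2 meets it and completes a plan with the same label. He therefore wins all three plays $(h_j,h_j)$, and at least six plays in total. Hence $p^\star\le\frac13+\epsilon$.

*Case II: $\Phi$ is false.* Player 1 uses the following rule. As soon as a label is dead for Player 2 and his own questions lie in a plan with that label, he completes such a plan. We show that he can make this rule apply. Until then he will keep at least two labels available, so any private question by Player 2 triggers the rule.

Player 1 begins with the winning strategy of Lemma 5.1. If both players fill all their variable slots, some test $c$ is armed and unmet. Player 1 then asks the entry $(c,0)$ of delay slot $0$. So far all three labels remain available to him.

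Consider Player 2's first question that is not an entry of a new variable slot. If it kills a label, the rule applies. Otherwise it is a delay entry for some test $c'$. If $c$ has already been chosen, then $c'\ne c$, since $c$ is unmet. If not, Player 1 now chooses any clause test $c\ne c'$.

Let $j=2$ if $c>c'$, and $j=3$ if $c<c'$. Then $\ell_j(c)>\ell_j(c')$. Player 1 fixes his remaining variable entries. He goes on asking the entries common to his two plans with test $c$ and labels $1$ and $j$. There are $k+\ell_j(c)$ of these, including those already asked.

Player 2 can keep both labels alive for at most $k+\ell_j(c')$ questions. One of them therefore dies by round $k+\ell_j(c)$, and the rule applies.

So Player 1 wins some play $(h_i,h_i)$, and at least four plays in total. Hence $p^\star\ge\frac49-\epsilon$. ∎

*Proof of Corollary 1.4.* Given circuits for both strategies, the winning probability can be computed in polynomial time by simulating every pair of secrets. An illegal output is read as the first legal question.

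If small optimal circuits always exist, then $p^\star\ge t$ holds exactly when some small circuit achieves $t$ against all small circuits. This is a $\Sigma_2^p$ statement, so Theorem 1.1 gives the first claim. For the second, use Theorem 1.2 with $\epsilon=1/200$, where the gap exceeds $2/20$. ∎

## 6 Proof of Theorem 1.3

Now every question is allowed. A *bid* $b$ is a question about $b$ candidates, and a *guess* is a bid of one. We identify a bid with its complement.

For uniform pools, let $V(m,x)$ count the pairs won by the player to move, when his pool has size $m$ and his opponent's has size $x$. Put $V(m,0)=V(m,1)=0$. Nica's theorem [10, Theorem 1.1] states that
$$V(m,x)=\begin{cases}f(x):=2^{k+1}x-\frac23(2^{2k+1}+1),&2^k<x\le2^{k+1}<m,\\[2pt] mx-2^km+\frac23(4^k+2),&2^k<m\le2^{k+1},\ x>2^k.\end{cases}\tag{6.1}$$

Set $f(0)=f(1)=0$. Then $f$ is convex and is linear between consecutive powers of two. It satisfies $f(x)\ge\frac23(x^2-1)$, with equality at powers of two. Formula (6.1) also shows that $V(m,x)$ is nondecreasing in $x$.

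**Lemma 6.1.** *Let $2^k<x\le2^{k+1}$. If $m>2^{k+1}$, the only optimal bid is $2^k$. If $m\le2^{k+1}$ is a power of two, the only optimal bid is $m/2$.*

*Proof.* A bid $b$ wins $U(b)+U(m-b)$ pairs, where $U(b)=bx-V(x,b)$. By (6.1), $U(b)=bx-f(b)$ for $b\le2^k$, and $U(b)=U(2^k)-2$ for $b>2^k$. In particular $U$ is strictly increasing up to $2^k$.

In the first case the larger part always exceeds $2^k$, so the smaller part must equal $2^k$. In the second case, $U$ is bounded above by the concave function $U(\min(b,2^k))$. This function agrees with $U$ at $m/2$ and has a corner there. ∎

Let $n\ge32$ be a power of two, and put
$$L=f(n),\qquad h=L+2-n .$$
In the *base game* Player 2 has $16n$ candidates of weight $1$. Player 1 has two *heavy* candidates of weight $h$, and $2n$ *ordinary* candidates of weight $1$. The *gain* is the total weight of the pairs won by Player 2.

**Lemma 6.2.** *In the base game the gain is $4L+4$. The optimal opening moves are exactly the following:*

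- *Player 1 puts one heavy and $n$ ordinary candidates on each side.*
- *Player 2 bids $1$ or $n$.*
- *Player 1 guesses his heavy candidate.*

*Proof.* We first bound the gain when Player 2 is to move with $m$ candidates, and Player 1 has $x$ ordinary candidates and any number of heavy ones.

The gain is at least $V(m,x)$. This follows by induction on $m$ if Player 2 ignores the heavy candidates. A question that leaves the ordinary candidates together causes no difficulty, since $V(b,x)\ge V(b,x-1)+V(b,1)$.

Suppose now that $m>4n$, and that Player 1 has not finished and has $r$ heavy candidates. Player 2 can guess once and then use the previous bound. So the gain is at least
$$rh+\min_{x'+x''=x}\big(f(x')+f(x'')\big)\ge rh+\tfrac13x^2-\tfrac43 .\tag{6.2}$$

Next suppose $m>4n$ and Player 1 is to move with one heavy and $x\ge1$ ordinary candidates. Guessing the heavy candidate leaves a gain of $f(x)$. Any other question leaves at least $h$, and by (6.2) at least
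$$h+\min_{x'+x''=x}\big(\tfrac13x'^2+\tfrac23x''^2\big)-2\ge h+\tfrac29x^2-2.\tag{6.3}$$

Let $Y(x)$ be the gain when Player 2 has his full pool and is to move against one heavy and $x$ ordinary candidates. Guessing and halving give, respectively,
$$Y(x)\ge h+x+\min\{f(x),h\},\qquad Y(x)\ge2\min\{f(x),\,h+\tfrac29x^2-2\}.\tag{6.4}$$
We now examine Player 1's first question.

*Case I: the balanced question.* Suppose Player 1 guesses the heavy candidate on his second turn. If Player 2 has bid $1$, the gain in one branch is $h+n+L=2L+2$. If he has bid $b$ with $2\le b\le8n$, it is $V(b,n)+L$.

By (6.1), $V(b,n)$ increases strictly up to $V(n,n)=L+2$, and equals $L$ for $b>n$. So bids $1$ and $n$ give $2L+2$, and all others give less.

After a failed guess, or either outcome of the bid $n$, guessing the heavy candidate leaves at most $L+2$. After any other reply, two successive guesses by Player 2 gain at least $h+(n-2)+(n-4)>L+2$. Hence $Y(n)=2L+2$, with exactly the stated optimal moves. The two branches give $4L+4=\frac83n^2+\frac43$.

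*Case II: the heavy candidates are separated, with $x=n-t$ and $y=n+t$ ordinary candidates, where $1\le t\le n$.* If $x=0$, (6.4) gives $Y(2n)\ge\frac{28}9n^2-2n-4$.

If $x\ge1$, then $L-nt\le f(x)<h$ and $f(y)=L+2nt$. Use the first bound in (6.4) for $x$ and the second for $y$. The gain is then at least the smaller of
$$4L+2+(3n-1)t\qquad\text{and}\qquad 3h+\tfrac23x^2+\tfrac49y^2-5 .$$
The second expression is at least $\frac{46}{15}n^2-3n-5$.

*Case III: the heavy candidates stay together with $x$ ordinary ones.* Put $y=2n-x$. If $x=0$, the gain is at least $2h+f(2n)$.

Otherwise Player 2 guesses in the heavy branch and gains $2h$. Player 1's next question isolates one heavy candidate or none. Apply (6.2) after that question. The total gain is at least
$$\min\{3h+\tfrac13x^2,\ 4h+\tfrac16x^2\}+\tfrac23y^2-4\ \ge\ \tfrac{26}9n^2-4n-4 .$$

For $n\ge32$, every bound in Cases II and III exceeds $4L+4$. ∎

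*Proof of Theorem 1.3.* We reduce from Partition, which is NP-complete [8]: given positive integers $a_1,\dots,a_q$ with sum $2D$, decide whether some subset has sum $D$.

Let $n$ be the least power of two with $n\ge\max(32,2q)$, and put $\delta=1/(80n^2D)$. Change the base game by giving $q$ ordinary candidates the weights $1-\delta a_i$. Call them *light*, and call the other ordinary candidates *full*. Give each heavy candidate weight $h-\delta(n-1)D$. Multiplying Player 1's weights by $1/\delta$ makes them integers.

For any position and any strategies, the gain changes by at most
$$16n\cdot2nD\,\delta<\tfrac12 .$$
Gains in the base game are integers. Hence every optimal move in the new game is optimal in the base game, and we may restrict both players to such moves.

After the opening in Lemma 6.2, if the game continues, Player 1 has $n$ ordinary candidates. At least half of them are full. Let $d$ be the sum of the $a_i$ among them. We claim that the remaining gain, with Player 2 to move on a pool of size $m$, is
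$$L+2-\delta nd\quad\text{if }m=n,\qquad\qquad L-\delta(n-1)d\quad\text{if }m>n.\tag{6.5}$$
The base gain is fixed. So Player 1 wants each light candidate to lose against as many of Player 2's candidates as possible.

First consider a position where Player 1 is to move with more than $2^i$ candidates, and Player 2 has $2^i$. By Lemma 6.1, as long as his bids fail, Player 1 bids $2^{i-1},\dots,1$ while Player 2 halves. If Player 1 has $2^i-1$ full candidates, he can use only those in his bids. Every light candidate then loses against Player 2's entire pool.

When $m=n$, Player 2 first halves, and this observation gives the first formula in (6.5).

When $m>n$, Player 2 bids $n/2,n/4,\dots,1$ as long as his bids fail, while Player 1 halves. Player 1 wins if they all fail. So a light candidate loses against at most $n-1$ candidates. Player 1 attains this for all light candidates at once. He keeps at least half of each pool full, and uses the observation whenever a bid succeeds. This proves (6.5).

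We can now evaluate Player 2's two opening bids. In a branch with sum $d$, bidding $1$ gains
$$2L+2-\delta\big(nd+(n-1)D\big),$$
and bidding $n$ gains
$$2L+2-\delta\big(nd+(n-1)d\big).$$
He chooses the larger. The two branches have sums $d$ and $2D-d$, so the total gain is
$$4L+4-\delta(4n-2)D+\delta(n-1)\,|d-D| .$$

Since $q\le n/2$, Player 1's first question can realize any subset sum $d$. The gain under optimal play therefore equals $4L+4-\delta(4n-2)D$ if the Partition instance has a solution, and is larger otherwise. When a solution exists, every optimal first question exhibits one. ∎
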